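# Cascading Hybrid Bandits on a Finite Catalog: The Price of Relevance and the Price of Diversity

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender that learns from clicks must find out which items a user likes and which topics the user wants covered. The cascade hybrid bandits of Li, Feng and de Rijke model these tasks with $m$ relevance features and $d$ topics, and their regret bound treats all $m+d$ unknowns alike. We ask whether a topic is really as cheap to learn as a relevance feature. On a finite catalog it is not. For lists of $K$ items, each with at most $s$ topics, we show that the minimax $n$-step regret is
$$\tilde\Theta\Big(\sqrt{(m+d\min\{s,K\})\,n}\Big)$$
once the catalog size and the horizon exceed polynomial thresholds. The rate is the same against the optimal list and against the greedy list. Thus a factor $\sqrt K$, which is known to be removable in relevance ranking, is unavoidable when items have many topics. It multiplies only the diversity term, although clicks reveal relevance and diversity only through their sum.

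## 1 Introduction

Online learning to rank improves a ranked list by observing where users click. A good list needs items that are relevant and that do not repeat one another. Li, Feng and de Rijke [14] combine both requirements in the *cascade hybrid bandits* (CHB) problem. There, an item's attraction probability is a linear function of $m$ relevance features plus a weighted gain in the coverage of $d$ topics. They state an $\tilde O((m+d)\sqrt{Kn})$ bound on the regret against a fraction of the optimal reward.

For relevance ranking, later work showed that the list length $K$ can be removed from such bounds [15, 19]. This suggests that topics are simply $d$ more features and that $K$ plays no role. However, the two kinds of features differ in one respect. A catalog of $L$ items has only $L$ relevance vectors, whereas a coverage gain depends on all higher ranked items and can take about $L^K$ values. In linear bandits, the logarithm of the number of feature vectors enters the regret [11].

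This leaves three questions.

1. Do the exponentially many coverage gains make learning harder, given that they are generated by few items and observed position by position?
2. If so, does the difficulty spread to the relevance parameters, which are learned from the same clicks?
3. What changes when each item has few topics, as in the Yahoo data of [14], where each song has one genre?

We answer these questions with two contributions.

1. We propose CascadeSplit, whose regret against the optimal list is $\tilde O(\sqrt{(m+d\min\{s,K\})n})$ at every horizon (Theorem 1). Its experimental design keeps the factor $\min\{s,K\}$ away from $m$.
2. We prove a matching lower bound for $L\ge(m+d)K$ and $n\ge C(m+dK^8)$, even against the greedy benchmark of [14] (Theorem 2). In the hard instances, every ordering that gives separate feedback on individual topics loses clicks.

These results are statistical: CascadeSplit is not computationally efficient, and we report no experiments.

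Section 2 gives the background. Section 3 states the problem and the algorithm. Section 4 contains both theorems and their proofs. Section 5 discusses related work, and Section 6 concludes.

## 2 Background

The catalog is $[L]=\{1,\dots,L\}$. A *list* $R$ is a sequence of $K\le L$ distinct items, and its first $k\ge1$ items form the *prefix* $R^k$. The letters $c$ and $C$ denote positive universal constants that may change from line to line. The tilde hides logarithms of $n$, $L$, $m$ and $d$.

### 2.1 Cascade model

A user examines $R$ from the top. On reaching position $k$, the user clicks with probability $\alpha(R^k)$ and leaves, or otherwise moves on. We write
$$Q(R)=\prod_{k=1}^K\big(1-\alpha(R^k)\big),\qquad r(R)=1-Q(R),\qquad \Psi(R)=-\log Q(R).$$
Here $r(R)$ is the expected reward, and maximizing $r$ is the same as maximizing $\Psi$.

### 2.2 Hybrid coverage model

Item $a$ has known vectors $z_a\in\mathbb R^m$ and $x_a\in[0,1]^d$, where $x_a(j)$ is the probability that $a$ covers topic $j$. For a prefix $\pi$ that ends in $a$, put
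$$z_\pi=z_a,\qquad \omega_\pi(j)=x_a(j)\prod_{a'\text{ before }a\text{ in }\pi}(1-x_{a'}(j)).$$
Following [14], the attraction probability is
$$\alpha(\pi)=z_\pi^T\beta+\omega_\pi^T\theta,$$
with unknown $\beta\in\mathbb R^m$ and $\theta\in\mathbb R^d$. Coverage gains telescope, so $\sum_k\alpha(R^k)$ depends only on the set of items in $R$. The reward also depends on their order.

### 2.3 Two tools

**Matrix Chernoff bound** [18]. Let $X_1,\dots,X_N$ be i.i.d. positive semidefinite $D\times D$ matrices with mean $I$ and operator norm at most $\lambda$. Then $\sum_iX_i\succeq NI/2$ with probability at least $1-De^{-N/(8\lambda)}$.

**Moment matching** [3, Lemma 1 and the remark after it]. For every even $q>0$ there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose first $q$ moments agree and for which $\int|t|\,d\nu_1-\int|t|\,d\nu_0\ge c/q$.

## 3 Algorithm

### 3.1 Problem formulation

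Fix $m\ge1$ and $1\le s\le d$. An *instance* consists of features and parameters such that every $x_a$ has at most $s$ nonzero entries and every $\alpha(\pi)$ lies in $[0,1]$. Taking $s=d$ gives the unrestricted CHB problem.

The learner knows the features and the horizon $n$. At step $t$ it shows a list $R_t$ and observes the position of the click, if any. Its regret is
$$\mathrm{Reg}(n)=\mathbb E\sum_{t=1}^n\big(r(R^*)-r(R_t)\big),$$
where $R^*$ maximizes $r$.

### 3.2 The greedy benchmark

The greedy list fills each position in turn with the most attractive remaining item, using the true parameters. Let $\mathrm{Reg}_{\rm gr}(n)$ be the regret with this list in place of $R^*$. Clearly $\mathrm{Reg}_{\rm gr}(n)\le\mathrm{Reg}(n)$. We bound the larger quantity from above and the smaller one from below.

### 3.3 CascadeSplit

The algorithm uses the constants
$$\iota=\log\big(2nL(m+d)\big),\quad \Lambda_1=8\iota,\quad \Lambda_2=8\iota\min\{s,K\},\quad \kappa=\Lambda_1m+\Lambda_2d .$$

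**Labels and experiments.** Each prefix carries a label with a parameter $p\in\{1,\frac12,\frac14,\dots\}$. A label makes a claim about $\alpha(\pi)$ and is *valid* if the claim is true. It also fixes a sample count, an anchor $\alpha_0(\pi)$ and a variance proxy $v(\pi)$.

| Label | Claim | Samples | $\alpha_0$ | $v$ |
|---|---|---|---|---|
| low$(p)$ | $\alpha\le p$ | $1$ | $0$ | $p$ |
| high$(p)$ | $1-\alpha\le p$ | $1/p$ | $1$ | $2p^2$ |

An *experiment* on $R$ shows $R$ repeatedly, until every position has been examined as often as its label requires. For each position $k$, it returns the mean $Y_k$ of the click indicators from the first required number of examinations.

**The subroutine** $\mathsf{Est}(\mathcal A,\mathcal P,\rho)$ takes a set $\mathcal A$ of lists, a set $\mathcal P$ of prefixes of these lists, and $\rho\in(0,1]$. It returns an estimate $\hat\alpha(\pi)$ and a width $b(\pi)$ for every $\pi\in\mathcal P$. It has three steps.

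*Design.* Scan the coordinates of $\phi_\pi=(z_\pi,\omega_\pi)$ in order. Drop each one that, as a function on $\mathcal P$, is a linear combination of earlier ones. We still have $\alpha(\pi)=\phi_\pi^Tw$ on $\mathcal P$ for some $w$. Empty blocks are ignored below. For a distribution $\mu$ on $\mathcal A$, let
$$V(R)=\sum_{k:R^k\in\mathcal P}\frac{\phi_{R^k}\phi_{R^k}^T}{v(R^k)},\qquad V=\mathbb E_{R\sim\mu}V(R)=\begin{pmatrix}M&B^T\\B&U\end{pmatrix},\qquad H=U-BM^{-1}B^T,$$
where $M$ is the relevance block. Among the distributions with $V\succ0$, choose one that maximizes
$$F(\mu)=\Lambda_1\log\det M+\Lambda_2\log\det H. \tag{1}$$
Split each feature vector as $\phi_\pi=\phi^{(1)}_\pi+\phi^{(2)}_\pi$, where
$$\phi^{(1)}_\pi=(z_\pi,\;BM^{-1}z_\pi),\qquad \phi^{(2)}_\pi=(0,\;\omega_\pi-BM^{-1}z_\pi).$$
The first part depends only on the last item of $\pi$.

*Sampling.* Choose $N=\lceil256\kappa/\rho\rceil$ lists from $\mathcal A$, with repetition, whose matrices $V(R)$ sum to some $\hat V\succeq NV/2$. Run one experiment on each. Index all returned values at prefixes in $\mathcal P$ as $Y_j$, with prefixes $\pi_j$. Write $\|y\|^2=y^T\hat V^{-1}y$.

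*Estimation.* To *test* a vector $y\neq0$ at level $\Lambda$, put $g_j=y^T\hat V^{-1}\phi_{\pi_j}/v(\pi_j)$ and $t=\sqrt\Lambda/\|y\|$. Estimate $y^Tw$ by
$$\sum_jg_j\alpha_0(\pi_j)+\frac1t\sum_j\mathrm{clip}\big(tg_j(Y_j-\alpha_0(\pi_j))\big), \tag{2}$$
where clip projects onto $[-1,1]$. The zero vector gets estimate $0$.

Test every first part at level $\Lambda_1$. The second parts are handled at level $\Lambda_2$:

- If $K\le s$, test each of them.
- If $s<K$, the second parts of the prefixes ending in a given item span a subspace of dimension at most $s+1$. Test a $\frac12$-net of its unit sphere with at most $5^{s+1}$ points. Then use a linear functional on the subspace whose largest deviation from these estimates is smallest.

Return the sum $\hat\alpha(\pi)$ of the estimates for the two parts, together with
$$b(\pi)=8\big(\sqrt{\Lambda_1}\,\|\phi^{(1)}_\pi\|+\sqrt{\Lambda_2}\,\|\phi^{(2)}_\pi\|\big).$$

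**The main loop.** To *commit* to a list is to show it at all remaining steps. The run is cut off after $n$ steps. In lines 1–3, every call uses the set of all lists and $\rho=1/128$.

> **Algorithm 1: CascadeSplit**
>
> 1. Label all prefixes low$(1)$ and call $\mathsf{Est}$ on them. Relabel those with $\hat\alpha\ge5/8$ as high$(1/2)$.
> 2. For $p=1,\frac12,\dots$ while $p>1/K$: call $\mathsf{Est}$ on the prefixes labeled low$(p)$. Relabel those with $\hat\alpha+b\le p/2$ as low$(p/2)$.
> 3. For $p=\frac12,\frac14,\dots$ while $p>1/n$: call $\mathsf{Est}$ on the prefixes labeled high$(p)$. Relabel those with $1-\hat\alpha+b\le p/2$ as high$(p/2)$.
> 4. Put $\sigma(\pi)=p$ for a label low$(p)$ and $\sigma(\pi)=1$ for a high label. If some list has $\sum_k\sigma(R^k)>4\iota$, or has a prefix labeled high$(p)$ with $p\le1/n$, commit to it.
> 5. Let $\mathcal A$ contain all lists, and let $i_{\max}$ be the least $i\ge1$ with $4^i\ge n/(\kappa\iota)$. For $i=1,\dots,i_{\max}$:
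>    - Call $\mathsf{Est}$ on $\mathcal A$ and all its prefixes with $\rho=4^{-i}/(128\iota)$.
>    - Project $\hat\alpha$ onto $[0,3/4]$ for a low label and onto $[1-p,1-p/4]$ for high$(p)$. Compute $\hat\Psi$ from the projected values.
>    - Keep in $\mathcal A$ the lists with $\hat\Psi\ge\max_{\mathcal A}\hat\Psi-2^{1-i}$.
> 6. Commit to any list in $\mathcal A$.

### 3.4 Computational complexity

CascadeSplit stores a label for every prefix, so it takes at least exponential time in $K$. Finding $R^*$ is NP-hard even with known parameters: with $\beta=0$, binary topic vectors and small equal topic weights, it is the maximum coverage problem. The algorithm of [14] runs in polynomial time, but its guarantee is against a fraction of $r(R^*)$.

## 4 Analysis

### 4.1 Performance guarantee

**Theorem 1.** *On every instance and for every $n$, CascadeSplit satisfies*
$$\mathrm{Reg}(n)\le C\log\big(2nL(m+d)\big)\sqrt{(m+d\min\{s,K\})\,n}.$$

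**Theorem 2.** *Let $d\ge2$, $L\ge(m+d)K$ and $n\ge C(m+dK^8)$. For every learner there is an instance with nonnegative features and parameters on which, however the greedy benchmark breaks ties,*
$$\mathrm{Reg}_{\rm gr}(n)\ge\frac{c}{(\log_2d)^2}\sqrt{(m+d\min\{s,K\})\,n}.$$

The resulting rate has three features.

1. *The two costs add.* No term contains $m\min\{s,K\}$. For example, give every item its own relevance parameter, so that $m=L$. The tabular rate $\tilde O(\sqrt{Ln})$ of [19] then survives the addition of diversity whenever $d\min\{s,K\}\le L$.
2. *The list length matters.* For $s\ge K$, the diversity term is $\tilde\Theta(\sqrt{dKn})$. For $s=d\le K$, a catalog of polynomial size already forces $\tilde\Omega(d\sqrt n)$.
3. *Few topics per item make diversity cheap.* For bounded $s$, the rate is $\tilde\Theta(\sqrt{(m+d)n})$ for every $K$.

### 4.2 Proof of Theorem 1

For each experiment and position, we draw an infinite i.i.d. Bernoulli sequence in advance, and each examination consumes its next entry. This defines all returned values even if the horizon interrupts an experiment. The regret of every step is nonnegative, so it suffices to bound the regret of the uninterrupted experiments plus $n$ steps of the committed list.

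**Lemma 1.** *Suppose the labels are valid. An experiment on $R$ returns independent variables with $\mathbb EY_k=\alpha(R^k)$ and $\mathbb E(Y_k-\alpha_0(R^k))^2\le v(R^k)$. Its regret is zero if $Q(R)=0$. Otherwise its expected regret is at most $3\min\{1,\Psi(R^*)-\Psi(R)\}$.*

*Proof.* Each $Y_k$ averages a fixed initial segment of its own sequence, which gives independence and the mean. For low$(p)$, we have $\mathbb EY_k^2\le p$. For high$(p)$, both the squared mean and the variance of $1-Y_k$ are at most $p^2$.

If $Q(R)=0$, then $R$ is optimal. Otherwise let $P_k=\prod_{i<k}(1-\alpha(R^i))$. All positions that need one sample are finished once position $K$ has been examined. This takes $1/P_K\le1/Q(R)$ steps on average.

A position that needs $1/p\ge2$ samples takes $1/(pP_k)\le1/P_{k+1}$ steps on average, and it satisfies $P_{k+1}\le P_k/2$. These terms therefore sum to at most $2/Q(R)$. The expected regret is thus at most
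$$\frac{3\,(Q(R)-Q(R^*))}{Q(R)}=3\big(1-e^{\Psi(R)-\Psi(R^*)}\big).\qquad\square$$

The next lemma is where relevance and diversity separate.

**Lemma 2.** *Suppose the labels are valid. Then $\mathsf{Est}(\mathcal A,\mathcal P,\rho)$ is well defined, and*
$$\sum_{k:R^k\in\mathcal P}\frac{b(R^k)^2}{v(R^k)}\le\rho\qquad\text{for all }R\in\mathcal A. \tag{3}$$
*With probability at least $1-n^{-2}$ the call succeeds, meaning that $|\hat\alpha-\alpha|\le b$ on $\mathcal P$.*

*Proof.* Let $m'\le m$ and $d'\le d$ count the retained coordinates. They are linearly independent on $\mathcal P$, so the uniform distribution has $V\succ0$. The determinants of $M$ and $H$ are bounded above, and their product is $\det V$. Hence $F\to-\infty$ as $V$ becomes singular, and (1) has a maximizer.

Write $F=\Lambda_2\log\det V-(\Lambda_2-\Lambda_1)\log\det M$, and let $M(R)$ be the relevance block of $V(R)$. At the maximizer, the derivative toward the point mass at $R$ is nonpositive:
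$$\Lambda_2\big(\operatorname{tr}V^{-1}V(R)-m'-d'\big)-(\Lambda_2-\Lambda_1)\big(\operatorname{tr}M^{-1}M(R)-m'\big)\le0.$$
We have $V^{-1}\phi^{(1)}_\pi=(M^{-1}z_\pi,0)$. So the two parts of $\phi_\pi$ are orthogonal with respect to $V^{-1}$, and $\|\phi^{(1)}_\pi\|^2_{V^{-1}}=z_\pi^TM^{-1}z_\pi$. The inequality becomes
$$\sum_{k:R^k\in\mathcal P}\frac{\Lambda_1\|\phi^{(1)}_{R^k}\|_{V^{-1}}^2+\Lambda_2\|\phi^{(2)}_{R^k}\|_{V^{-1}}^2}{v(R^k)}\le\Lambda_1m'+\Lambda_2d'\le\kappa. \tag{4}$$

In particular, $\operatorname{tr}V^{-1}V(R)\le\kappa/\Lambda_1$. Apply the matrix Chernoff bound to $V^{-1/2}V(R)V^{-1/2}$ with $R\sim\mu$. Then $N$ independent draws fail to give $\hat V\succeq NV/2$ with probability at most $(m+d)e^{-N\iota/\kappa}<1$. So the required lists exist. By (4) and $\hat V^{-1}\preceq2V^{-1}/N$, the left side of (3) is at most $256\kappa/N\le\rho$.

Now fix a test vector $y$, which is determined before the experiments are run. Its coefficients satisfy
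$$\sum_jg_j\alpha(\pi_j)=y^Tw,\qquad \sum_jg_j^2v(\pi_j)=\|y\|^2.$$
Let $\hat y$ be the estimate (2). The inequality $e^{\mathrm{clip}(x)}\le1+x+x^2$ holds for all real $x$. Together with Lemma 1 it gives
$$\mathbb E\exp\big(\pm t(\hat y-y^Tw)\big)\le\exp(t^2\|y\|^2)=e^\Lambda.$$
By Markov's inequality, $|\hat y-y^Tw|\le2\sqrt\Lambda\,\|y\|$ except with probability $2e^{-\Lambda}$.

There are at most $L$ tests at level $\Lambda_1$ and at most $(5L)^{2\min\{s,K\}}$ at level $\Lambda_2$. Since $e^\iota\ge4nL$, all tests are accurate with probability at least $1-n^{-2}$. When $s<K$, each fitted functional then differs from the true one by at most $4\sqrt{\Lambda_2}$ on the net, and hence by at most $8\sqrt{\Lambda_2}$ on the unit sphere. In both cases $|\hat\alpha-\alpha|\le b$. $\square$

**Lemma 3.** *Labels remain valid as long as all calls succeed. If the calls in lines 1–3 succeed, then a list chosen in line 4 has $Q\le1/n$. If no list is chosen there, every $\alpha(\pi)$ lies in the interval used in line 5.*

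*Proof.* In line 1, (3) gives $b\le1/8$. So high prefixes have $\alpha\ge1/2$, and low prefixes have $\alpha\le3/4$. The relabeling rules in lines 2 and 3 preserve validity.

In line 3, (3) gives $b\le p/8$. A prefix that keeps the label high$(p)$ with $p>1/n$ therefore has $1-\alpha>p/2-2b\ge p/4$. This proves the claim about intervals.

In line 2, a prefix that keeps the label low$(p)$ with $p>1/K$ has $\alpha+2b>p/2$. So either $p\le4\alpha$ or $b>p/8$. By (3), each list has at most $1/p$ prefixes of the second kind, and they contribute at most $1$ to $\sum_k\sigma(R^k)$ for each value of $p$. Low prefixes with $p\le1/K$ contribute at most $1$ in total. High prefixes have $\sigma\le2\alpha$. Therefore
$$\sum_k\sigma(R^k)\le4\sum_k\alpha(R^k)+\log_2K+2\le4\Psi(R)+4(\iota-\log n).$$
If this sum exceeds $4\iota$, then $Q(R)\le1/n$. The same conclusion holds if $R$ has a prefix labeled high$(p)$ with $p\le1/n$. $\square$

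*Proof of Theorem 1.* There are $O(\iota)$ calls. We charge regret $n$ to the first failed call, which costs $O(\iota)$ in expectation. We bound the cost of each call conditionally on the success of the earlier ones.

Lines 1–3 run $O(\kappa\iota)$ experiments, so they cost $O(\kappa\iota)$ by Lemma 1. A commitment in line 4 costs at most $1$.

In line 5, let $D(\pi)$ be the largest slope of $a\mapsto-\log(1-a)$ on the interval of $\pi$. It equals $4$ for a low label and $4/p$ for high$(p)$, so $D^2v\le32\sigma$. By Cauchy–Schwarz and (3), a successful phase $i$ gives, for every $R\in\mathcal A$,
$$|\hat\Psi(R)-\Psi(R)|\le\sum_kD(R^k)b(R^k)\le\sqrt{32\cdot4\iota\cdot\rho}=2^{-i}.$$
Thus $R^*$ survives, and every survivor has $\Psi(R^*)-\Psi(R)\le2^{2-i}$.

Phase $i$ runs $O(\kappa\iota4^i)$ experiments, each with expected regret $O(2^{-i})$ by Lemma 1. Line 6 costs at most $n2^{2-i_{\max}}$. The total is
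$$O\big(\kappa\iota2^{i_{\max}}+n2^{-i_{\max}}\big)=O\big(\kappa\iota+\sqrt{\kappa\iota n}\big).$$
Regret is also at most $n$, so it is $O(\sqrt{\kappa\iota n})$. Substituting $\kappa$ proves the theorem. $\square$

### 4.3 Proof of Theorem 2

We start with a standard bound that does not involve $s$ or $K$. Below, $e_j$ is the $j$-th coordinate vector.

**Lemma 4.** *Under the assumptions of Theorem 2, some instance forces $\mathrm{Reg}_{\rm gr}(n)\ge c\sqrt{(m+d)n}$.*

*Proof.* Let $G=\max\{m-1,d\}\ge2$ and $\epsilon=\frac12\sqrt{G/n}$. Split the catalog into $G$ clusters of at least $K$ items, one of which, $g^*$, is special. For an item $a$ in cluster $g$, use the following features.

- If $G=d$, put $z_a=e_1$, $x_a=e_g/(4K)$, $\beta=e_1/(4K)$ and $\theta=\epsilon e_{g^*}$.
- Otherwise, put $z_a=(e_1+e_{g+1})/2$, $x_a=0$, $\beta=(e_1+\epsilon e_{g^*+1})/(2K)$ and $\theta=0$.

Ordinary items attract with probability $1/(4K)$. Special items add between $3\epsilon/(16K)$ and $\epsilon/(4K)$, depending only on the number of special items above them. The greedy list has only special items, and a list with $j$ ordinary items loses at least $c\epsilon j/K$.

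Let $N_g$ be the number of displayed items of cluster $g$ over all steps, divided by $K$. In the instance with $\epsilon=0$, some cluster has $\mathbb EN_g\le n/G$; take it as $g^*$. Each displayed special item adds at most $\epsilon^2/(2K)$ to the Kullback–Leibler divergence between the two instances. Pinsker's inequality then bounds their total variation distance by $1/4$. So $\mathbb EN_{g^*}\le3n/4$ in the special instance, and the regret is at least $c\epsilon n$. $\square$

Put $\ell=\log_2d$, and let $C_1$ be a large constant. If $\min\{s,K\}<C_1\ell^4$, Lemma 4 proves Theorem 2. Assume the opposite, and define
$$k=\Big\lfloor\frac{\min\{s,K\}}{224\,\ell}\Big\rfloor,\qquad u=\frac1{1000K},\qquad \delta=\sqrt{G/n},$$
where $G=2^h$ is the largest power of two not exceeding $d/(7k)$. Then
$$G\ge\max\{32,\;d/(14k)\},\qquad h\le\ell\le K,\qquad k\ge C_1\ell^3/448,\qquad \delta\le c_0K^{-4}.$$
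We can make $c_0$ as small as needed by increasing $C$ in the theorem.

**The instances.** There are $k$ *blocks* $i\in[k]$ and $G$ *groups* $g\in\{0,1\}^h$. The only unknowns are numbers $\xi_{gi}\in[-1,1]$. Block $i$ has the following topics.

| Topic | Weight |
|---|---|
| one slot topic | $20u$ |
| address topic $(i,j,y)$, for $j\in[h]$ and $y\in\{0,1\}$ | $u/h$ |
| shared topic $(g,i,\tau)$, for each group $g$ and $\tau=\pm1$ | $\delta(1-\tau\xi_{gi})$ |
| private topic $(g,i,\tau)$, for each group $g$ and $\tau=\pm1$ | $\delta(1+\tau\xi_{gi})$ |

Group $g$ has two kinds of items.

- For each $i$ and $\tau$, the *selector* $(g,i,\tau)$ has relevance $u$. It fully covers the slot topic of block $i$, the address topics $(i,j,g_j)$, and the shared and private topics $(g,i,\tau)$.
- There are at least $K$ identical *probes* with relevance $4u$. In every block $i$, a probe covers with probability $u$ the slot topic, the address topics $(i,j,1-g_j)$, and both shared topics $(g,i,\pm1)$.

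One relevance feature suffices. We use $k(1+2h+4G)\le d$ topics, and no item covers more than $k(h+3)\le s$ of them. We need $G(2k+K)\le L$ items and fill the rest of the catalog with further probes.

A list is *balanced* if it has exactly one selector from each block. An *inversion* is a pair in which a probe precedes a selector, and $I(R)$ is the number of inversions. A list is *proper* if it is balanced, has no inversion, and uses a single group.

Consider a proper list of group $g$ with signs $\tau_1,\dots,\tau_k$. Every selector attracts with probability $22u+2\delta$, regardless of $\xi$. The $p$-th probe attracts with probability
$$4u+u(1-u)^{p-1}\big(ku+k\delta+\delta\langle\tau,\xi_g\rangle\big). \tag{5}$$
Thus a proper list gives information on only one signed sum. Its reward is an increasing function of that sum, the same for all groups, with slope at least $c\delta$.

A selector placed below probes of its group would give information on its own coordinate. The next lemma shows that such placements lose reward.

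**Lemma 5.** *For every $\xi$, every proper list $R'$ and every improper list $R$,*
$$r(R')-r(R)\ge c\,(1+I(R))/K^3.$$

*Proof.* First set $\delta=0$. The attraction probability of a probe then lies in $[4u,5u]$. That of a selector lies in $[20u,22u]$ if no selector of its block precedes it, and in $[u,2u]$ otherwise.

Let $f(R)$ be the sum of the attraction probabilities, which depends only on the set of items. Since $K(22u)^2\le u/2$,
$$f(R)\le\Psi(R)\le f(R)+u/2. \tag{6}$$
All proper lists have the same values of $f$ and $\Psi$. We distinguish three cases.

*Case 1: $R$ is balanced and has no inversion.* Its selectors each attract with probability $22u$. They cover all slot topics and leave $kh$ address topics uncovered. Let $J$ count the pairs of such an uncovered topic and a probe of $R$ that does not cover it. As $R$ is improper, some probe and some selector have different groups, so $J\ge1$.

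In a proper list, each uncovered address topic contributes $(u^2/h)(1-u)^{p-1}$ to the $p$-th probe. If $j$ probes of $R$ miss the topic, each of them loses at least $0.999u^2/h$, and each other probe gains at most $ju^3/h$. In total, the losses are at least $0.999Ju^2/h$ and the gains at most $0.001Ju^2/h$. The slope of $-\log(1-a)$ lies in $[1,2]$ in this range, so
$$f(R)\le f(R'),\qquad \Psi(R)\le\Psi(R')-u^2/(2h).$$
Since $f$ ignores order, $f(R)\le f(R')$ holds for every balanced list.

*Case 2: $R$ is balanced and has an inversion.* Some probe $a$ is immediately followed by a selector $a'$. Let $\alpha_a$ and $\alpha_{a'}$ be the attraction probabilities they would have at the earlier of their two positions. Whichever comes second loses the same overlap $o$, and the slot topic alone gives $o\ge19u^2$.

Swapping them leaves all other positions unchanged. It lowers the product of their two factors in $Q$ by
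$$(1-\alpha_a)(1-\alpha_{a'}+o)-(1-\alpha_{a'})(1-\alpha_a+o)=o(\alpha_{a'}-\alpha_a)\ge u^3.$$
So the swap raises $\Psi$ by at least $u^3$ and removes one inversion. After $I(R)$ swaps, the list is proper or falls under Case 1. Hence $\Psi(R)\le\Psi(R')-u^3I(R)$.

*Case 3: $R$ is not balanced.* While a block has two selectors, replace one of them by an unused probe. This raises $f$ by at least $4u-2u$. Then, while a block has no selector, replace a probe by a selector of that block. This raises $f$ by at least $20u-5u$. The process ends at a balanced list, so $f(R)\le f(R')-2u$. By (6), $\Psi(R)\le\Psi(R')-u$.

Since $h\le K$ and $1+I(R)\le K^2$, every case gives $\Psi(R')-\Psi(R)\ge c(1+I(R))/K^3$. All lists have $Q\ge1/2$, so the gap in $r$ is at least half as large.

Restoring $\delta$ changes each attraction probability by at most $2\delta$. It therefore changes each reward by at most $2K\delta\le2c_0/K^3$, which is absorbed for small $c_0$. $\square$

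By (5), the best group is the one with the largest $\|\xi_g\|_1$. We now make this group hard to detect. Let $q$ be the least even integer with $2^q\ge32k$. Take $\nu_0,\nu_1$ from Section 2.3, whose mean absolute values differ by some $\gamma\ge c/\ell$.

Under $\mathbb P_0$, all coordinates of $\xi$ are independent with law $\nu_0$. Under $\mathbb P_g$, those of group $g$ have law $\nu_1$ instead. Define the *load* of a list on group $g$ by
$$W_g(R)=\frac{\#\{\text{probes of group }g\text{ in }R\}}K+\#\{\text{inversions whose selector is in group }g\}.$$
Then $\sum_gW_g(R)\le1+I(R)$.

Let $T_g$ be the record of lists and clicks, stopped at the first step at which the cumulative load on $g$ exceeds $8n/G=8/\delta^2$. It includes the list of that step but not its feedback. If there is no such step, $T_g$ is the whole record.

**Lemma 6.** *The laws of $T_g$ under $\mathbb P_0$ and $\mathbb P_g$ have total variation distance at most $1/16$.*

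*Proof.* Fix all coordinates except $\zeta=\xi_{gi}$. Each attraction probability has the form $\alpha^\circ+\dot\alpha\zeta$ with $\alpha^\circ\in[u,1/2]$. The slopes are as follows.

- A probe of group $g$ has $|\dot\alpha|\le2u\delta$.
- A selector $(g,i,\tau)$ preceded by $j$ probes of group $g$ has $|\dot\alpha|=\delta(1-(1-u)^j)\le ju\delta$.
- Every other item has $\dot\alpha=0$.

Using $j^2\le Kj$, we get for every list
$$\sum_{\text{positions}}\frac{\dot\alpha^2}{\alpha^\circ(1-\alpha^\circ)}\le8Ku\,\delta^2W_g(R)=0.008\,\delta^2W_g(R).$$
Over all feedback recorded in $T_g$, these terms sum to at most $0.064$.

The likelihood ratio of $T_g$ at $\zeta$, relative to $\zeta=0$, is the polynomial
$$Z(\zeta)=\prod\Big(1+\zeta\,\frac{\dot\alpha\,(Y-\alpha^\circ)}{\alpha^\circ(1-\alpha^\circ)}\Big)=\sum_{j\ge0}Z_j\zeta^j.$$
The product runs over the recorded examinations, and $Y$ is the click indicator. We now let $\zeta$ be complex in this polynomial and take expectations in the instance with $\xi_{gi}=0$.

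Given the past, the squared modulus of a factor has mean $1+|\zeta|^2\dot\alpha^2/(\alpha^\circ(1-\alpha^\circ))$. Dividing the running product by these conditional means gives a martingale. Hence $\mathbb E|Z(\zeta)|^2\le e^{0.064|\zeta|^2}$. Parseval's identity on the circle $|\zeta|=2$ yields
$$\sum_j4^j\,\mathbb EZ_j^2\le2,\qquad\text{so}\qquad \mathbb E|Z_j|\le2^{1-j}.$$

When we integrate $Z$ against $\nu_1-\nu_0$, the terms with $j\le q$ vanish. The total variation distance between the two mixtures is therefore
$$\frac12\,\mathbb E\Big|\int Z\,d(\nu_1-\nu_0)\Big|\le\sum_{j>q}2^{1-j}=2^{1-q}.$$
This holds for all values of the other coordinates. Switching the $k$ coordinates of group $g$ from $\nu_0$ to $\nu_1$ one at a time gives a distance of at most $k2^{1-q}\le1/16$. $\square$

*Proof of Theorem 2.* Let $E_g$ be the event that the cumulative load on $g$ exceeds $8n/G$ at some step, and that at most $n$ inversions have been shown up to and including the first such step. This event is determined by $T_g$.

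While at most $n$ inversions have been shown, the total load on all groups is at most $2n$. So at most $G/4$ of the events $E_g$ occur in any run, and some group $g^*$ has $\mathbb P_0(E_{g^*})\le1/4$. By Lemma 6, $\mathbb P_{g^*}(E_{g^*})\le5/16$.

Let $\mathcal G$ be the event that $\|\xi_{g^*}\|_1\ge\|\xi_g\|_1+\gamma k/2$ for all $g\ne g^*$. For large $C_1$, Hoeffding's inequality gives
$$\mathbb P_{g^*}(\mathcal G^c)\le Ge^{-\gamma^2k/8}\le1/16.$$
Let $R^\dagger$ be a proper list of group $g^*$ whose signs agree with $\xi_{g^*}$. On $\mathcal G$, this list is optimal by (5) and Lemma 5. Moreover, every list that is not a proper list of group $g^*$ loses at least $c\gamma k\delta$, because $\gamma k\delta\le K^{-3}$.

The event $\mathcal G\setminus E_{g^*}$ has probability at least $5/8$ under $\mathbb P_{g^*}$. On it, one of two things happens.

- More than $n$ inversions are shown. By Lemma 5, the regret is at least $cn/K^3\ge cn\gamma k\delta$.
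- The total load on $g^*$ is at most $8n/G$. A proper list of group $g^*$ has load at least $1/2$, so such lists are shown at most $16n/G\le n/2$ times. The regret is again at least $cn\gamma k\delta$.

Regret against $R^\dagger$ is nonnegative throughout $\mathcal G$. Hence some fixed $\xi$ satisfying $\mathcal G$ has expected regret against $R^\dagger$ at least
$$cn\gamma k\delta=c\gamma k\sqrt{Gn}\ge c\,\ell^{-3/2}\sqrt{d\min\{s,K\}\,n}. \tag{7}$$

It remains to make the greedy benchmark choose $R^\dagger$. Add a small $\varepsilon>0$ to the weights of the private topics of its $k$ selectors. The greedy list now starts with exactly these selectors.

At each later position, a probe of group $g^*$ beats every remaining selector. It also beats every probe of another group: its advantage on the address topics is at least $0.999u^2/h$, while shared topics contribute at most $2\delta$. So the greedy list equals $R^\dagger$, up to the order of the selectors and the choice among identical probes. Neither affects the reward.

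The expected regret against $R^\dagger$ is continuous in $\varepsilon$. For small $\varepsilon$, half of (7) is therefore a lower bound on $\mathrm{Reg}_{\rm gr}(n)$. Taking the larger of this bound and that of Lemma 4 proves the theorem. $\square$

## 5 Related Work

**Cascading bandits.** Kveton et al. [10] introduced the problem, and Zong et al. [21] added linear features. Vial et al. [19] proved the tabular minimax rate $\tilde\Theta(\sqrt{Ln})$ and showed the importance of adapting to small variances, as our labels do. Liu et al. [15] obtained $\tilde O(D\sqrt n)$ regret for a class that includes linear cascading bandits with $D$ features. Up to logarithms, Theorem 1 is never larger than that rate with $D=m+d$, and it is smaller by $\sqrt{m+d}$ for bounded $s$. Unlike the bounds of [14, 15], it depends logarithmically on $L$.

**Diversity.** Yue and Guestrin [20] introduced linear submodular bandits. Hiranandani et al. [7] brought them to the cascade model, and [14] added the relevance term. All three bound a scaled regret, and we know of no earlier lower bound for these cascade models that grows with $K$. Tajdini et al. [17] study submodular rewards without features, observed only in aggregate. Their lower bound also steers a greedy algorithm toward a planted set. It is known that aggregate feedback makes combinatorial bandits harder [2]. In our instances the feedback is per position, and Lemma 5 is what forces a good learner to aggregate it.

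**Techniques.** The block matrices $M$, $B$ and $H$ come from hybrid LinUCB [13] and appear in [14]. Das and Sinha [6] sharpen bounds for models with shared and arm-specific parameters under distributional assumptions on the features. Phased elimination with an optimal design is standard [11], and (4) is a weighted form of the equivalence theorems of Kiefer and Wolfowitz [9] and Karlin and Studden [8]. Our step is to weight the two blocks by their different confidence levels. Estimator (2) follows Catoni [5] and Camilleri et al. [4]. Repeating a list to obtain clean samples adapts the epochs of Agrawal et al. [1]. Moment matching for the $\ell_1$ norm is due to Lepski et al. [12] and Cai and Low [3], and Lemma 6 extends it to adaptively chosen lists. The greedy benchmark goes back to Nemhauser et al. [16].

## 6 Conclusion

We determined the minimax regret of cascade hybrid bandits on a finite catalog up to logarithmic factors. Under the square root, a relevance feature costs one unit, a topic costs $\min\{s,K\}$ units, and the two costs add. The lower bound rests on a property of the cascade reward: of two overlapping items, the more attractive one should come first, even when the other order would be more informative.

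Two questions remain open. The lower bound needs $n$ of order $dK^8$, and we do not know the rate at shorter horizons. We also do not know whether the rate for one topic per item can be attained in polynomial time.
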